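\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[]{On the gap between nonlinear and linear Kantorovich problems for Borel barycentric cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
The nonlinear Kantorovich problem with the cost function $h(x,g(\sigma^x))$, where $g(p)=\int F\,dp$ and $F$ is integrable, is known to be equivalent to a Monge problem with convex dominance. For an atomless first marginal we ask when its value equals that of the linear relaxation for every bounded Borel function $h$. This depends only on the distribution $\eta$ of $F$. In $\mathbb R^d$ the equality holds if and only if $\eta$ is concentrated on its convex core. In a separable Banach space it holds if $\eta$ has finite entropy with respect to some log-concave measure. The entropy condition is sharp. For every infinite-dimensional centered Gaussian measure and every nonnegative convex function $\Phi(t)=o(t\log t)$ we construct an equivalent measure $\eta$ with a $\Phi$-integrable density and a lower semicontinuous function $h$ with values $0$ and $1$ such that the linear problem has value $0$, while every plan in the nonlinear problem has cost~$1$.

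Keywords: nonlinear Kantorovich problem, Monge problem, convex dominance, convex core, log-concave measure, entropy.

\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on completely regular Souslin spaces $X$ and $Y$. Throughout the paper {\it $\mu$ has no atoms}. Let $U$ be a separable Banach space and let $F\colon Y\to U$ be a Borel mapping with $\|F\|\in L^1(\nu)$. Put
$$
g(p)=\int_Y F(y)\,p(dy),\qquad \eta=\nu\circ F^{-1}.
$$
A bounded Borel function $h$ on $X\times U$ defines the nonlinear Kantorovich problem
\begin{equation}\label{N}
\int_X h(x,g(\sigma^x))\,\mu(dx)\to\inf,\quad \sigma\in\Pi(\mu,\nu),\ \sigma(dx\,dy)=\sigma^x(dy)\mu(dx),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of measures with marginals $\mu$ and $\nu$. Problems of this kind, also called weak transport problems, go back to \cite{GRST}. Popova \cite[Theorems 4.1 and 4.7]{Pop} showed, with no continuity assumption on $h$, that the infimum in (\ref{N}) equals the value of the Monge problem with convex dominance
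\begin{equation}\label{M}
M_h=\inf\Bigl\{\int_X h(x,Tx)\,\mu(dx):\ T\colon X\to U,\ \mu\circ T^{-1}\preceq_c\eta\Bigr\}.
\end{equation}
Here $\zeta\preceq_c\eta$ means that $\zeta$ has a finite first moment and $\int\varphi\,d\zeta\le\int\varphi\,d\eta$ for all continuous convex functions $\varphi$. Examples 4.5 and 4.6 in \cite{Pop} show that the infimum need not be attained.

Problem (\ref{M}) is still nonconvex. Its linear counterpart is
\begin{equation}\label{K}
K_h=\inf\Bigl\{\int_{X\times U}h\,dP:\ P\in\Pi(\mu,\zeta),\ \zeta\preceq_c\eta\Bigr\}.
\end{equation}
This is also the value of the Kantorovich problem on $X\times\mathcal P(Y)$ with the fixed barycenter $\nu$ and the cost function $h(x,g(p))$, which is the relaxation used in \cite{BPR} and \cite[Section~3]{Pop}. Mappings $T$ and plans $P$ satisfying the constraints in (\ref{M}) and (\ref{K}) will be called admissible. Clearly, $K_h\le M_h$. We say that there is a {\it gap} if $K_h<M_h$.

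For continuous cost functions there is no gap. On Polish spaces this was proved by Acciaio, Beiglb\"ock and Pammer \cite{ABP}, and a reduction to convex cost functions on Souslin spaces was given by Afonin \cite{Af}. The corresponding fact for the classical Monge problem is due to Pratelli \cite{Prat}. In the absence of both continuity and convexity, the duality theory of \cite{ABP}, \cite{BPRS} is developed for the relaxed problem. In the classical Monge problem continuity cannot be omitted even for uniform distributions on intervals (see Example \ref{ex1} below).

We study how far the theorems of \cite{Pop} can be improved by replacing $M_h$ with $K_h$, still for all bounded Borel functions $h$. In Section~2 we show that for $U=\mathbb R^d$ this is possible exactly when $\eta$ is concentrated on its convex core. In Section~3 we prove that in any separable Banach space it is possible when $\eta$ has a density of class $L\log L$ with respect to a log-concave measure. This covers, in particular, the Wiener measure. In Section~4 we show that $L\log L$ cannot be replaced by any class defined by a convex function $\Phi(t)=o(t\log t)$. The counterexample is an arbitrarily small perturbation in variation of any given infinite-dimensional centered Gaussian measure, and it has $0\le h\le1$, $K_h=0$, $M_h=1$. We do not obtain a necessary and sufficient condition on $\eta$ in infinite dimensions.

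Several known ideas enter the proofs. Section~2 relies on the convex cores of Csisz\'ar and Mat\'u\v s \cite{CM}. In Section~3 we use random rounding in the spirit of the approximate purification theorem of Aumann, Katznelson, Radner, Rosenthal and Weiss \cite{AKRRW}. Such rounding requires conditional measures with small atoms. We create them by iterating the localization method of Lov\'asz and Simonovits \cite{LS}, whose infinite-dimensional version is due to Bobkov and Melbourne \cite{BM}. A different question, whether the martingale coupling of $\zeta$ and $\eta$ can be generated by a mapping, is studied in \cite{NWZ}, \cite{Er}.

Let us fix some notation. We write $I_B$ for the indicator function of $B$ and $|B|$ for the Lebesgue measure of $B\subset\mathbb R$. Let $\mathcal C$ be the convex cone of functions $\max(0,a_1,\dots,a_k)$, where $a_j$ are continuous affine functions on $U$. The space $(X,\mu)$ is isomorphic mod $0$ to $[0,1]$ with Lebesgue measure (see \cite[Chapter 9]{B07}), so the absence of a gap for all bounded Borel functions is a property of $\eta$ alone.

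We use Strassen's theorem in the following form (see \cite{Str} and \cite[Proposition~4.8]{Pop}): if $\zeta\preceq_c\eta$, then there is a Borel family of probability measures $\pi^u$ on $U$ such that
\begin{equation}\label{dil}
\int_U\pi^u\,\zeta(du)=\eta,\qquad \int_U v\,\pi^u(dv)=u\quad\mbox{for $\zeta$-a.e. }u.
\end{equation}
Composing $\pi^u$ with the conditional measures of $\nu$ on the level sets of $F$, we get measures $p_u$ on $Y$ with $g(p_u)=u$ and $\int p_u\,\zeta(du)=\nu$. Together with Jensen's inequality this gives both identifications of values mentioned above.

\section{A criterion for the absence of a gap in $\mathbb R^d$}

The convex core $\cc(\eta)$ of a nonzero finite measure $\eta$ on $\mathbb R^d$ is the intersection of all convex Borel sets of full measure. The following facts are proved in \cite{CM}. The set $\cc(\eta)$ has at most countably many faces. Each of its points is the barycenter of a probability measure with a bounded density with respect to $\eta$. Its closure is the smallest closed convex set of full measure. In particular, $\cc(\eta)$ is a countable union of relatively open convex sets, hence a Borel set.

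\begin{theorem}\label{th1}
Let $\eta$ be a probability measure on $\mathbb R^d$ with a finite first moment. The following conditions are equivalent:

{\rm(i)} $M_h=K_h$ for all bounded Borel functions $h$;

{\rm(ii)} $M_h=K_h$ for all lower semicontinuous functions $h$ with values in $\{0,1\}$;

{\rm(iii)} $\eta(\cc(\eta))=1$.
\end{theorem}

We need two propositions. The first one holds in every separable Banach space $U$.

\begin{proposition}\label{ext}
Let $A\subset X$ be a Borel set with $\mu(A)<1$ and let $T\colon A\to U$ be an essentially bounded Borel mapping such that
\begin{equation}\label{sub}
\int_A\varphi(Tx)\,\mu(dx)\le\int_U\varphi\,d\eta\quad\forall\varphi\in\mathcal C.
\end{equation}
Then $T$ extends to an admissible mapping on $X$.
\end{proposition}

\begin{proof}
Put $T=b$ outside $A$, where $b\in U$ is chosen so that $\int T\,d\mu=\int u\,\eta(du)$. Let $\varphi$ be continuous and convex. When proving that $\int\varphi(T)\,d\mu\le\int\varphi\,d\eta$, we may subtract from $\varphi$ a supporting affine function at $b$. Then $\varphi\ge0$ and $\varphi(b)=0$. Since $U$ is separable, $\varphi$ is an increasing limit of functions from $\mathcal C$, and it remains to apply (\ref{sub}).
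\end{proof}

We say that a finite measure $\zeta$ is subordinate to a finite measure $\eta$ if (\ref{dil}) holds with the first equality replaced by $\int\pi^u\,\zeta(du)\le\eta$.

\begin{proposition}\label{thin}
Let $\eta$ be a finite measure on $\mathbb R^d$ with a finite first moment and $\eta(\mathbb R^d\setminus\cc(\eta))>0$. Then there exist a Borel set $S$ with $\eta(S)>0$, a Borel function $\tau\colon S\to[0,1)$ and a number $c$ such that
$$
\eta(\tau^{-1}(B))=\eta(S)|B|,\qquad \zeta(\tau^{-1}(B))\le c|B|
$$
for all Borel sets $B\subset[0,1)$ and all measures $\zeta$ subordinate to $\eta$.
\end{proposition}

\begin{proof}
We use induction on $d$, the case $d=0$ being void. Put $E=\cc(\eta)$ and let $\eta_0$ be the restriction of $\eta$ to the complement of $E$.

Suppose first that $\eta_0(H)>0$ for a hyperplane $H$ supporting $\overline E$, possibly with $\overline E\subset H$. Since $\cc(\eta|_H)\subset E$, the induction hypothesis applies to $\eta|_H$. If $\zeta$ is subordinate to $\eta$, then $\pi^u(H)=1$ for $\zeta$-a.e. $u\in H$. Hence $\zeta|_H$ is subordinate to $\eta|_H$, and the assertion follows.

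Now suppose that $\eta_0$ vanishes on all supporting hyperplanes. Then $\overline E$ has interior points and $\eta_0$ is concentrated on its boundary. Every convex subset of the boundary lies in a supporting hyperplane, so its closure is $\eta_0$-null.

For $u\in\overline E$ let $G(u)$ be the face of $\overline E$ containing $u$ in its relative interior. Its affine hull is $u+L(u)$, where
$$
L(u)=\{v:\ u+tv,\ u-tv\in\overline E\ \mbox{ for some }t>0\},
$$
and $G(u)=\overline E\cap(u+L(u))$. The graph of $L$ is $\sigma$-compact, so $u\mapsto u+L(u)$ is a Borel mapping to the space of affine subspaces. Therefore, $\dim G(u)$ is a Borel function, and there is a Borel function $\tau_0\colon\overline E\to[0,1]$ such that $\tau_0(u)=\tau_0(v)$ exactly when $G(u)=G(v)$. The measure $\eta_0\circ\tau_0^{-1}$ has no atoms.

Let $k$ be the least number with $\eta_0(u:\dim G(u)=k)>0$. The set $G(u)\cap E$ is one of the countably many faces of $E$, possibly empty. It depends on $u$ in a Borel way, because a nonempty face of $E$ lies in $G(u)$ exactly when a fixed point of its relative interior does. Hence for some face $D$ of $E$ the set
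$$
S_1=\{u\in\overline E\setminus E:\ \dim G(u)=k,\ G(u)\cap E=D\}
$$
has positive measure. Put $w(u)=\operatorname{dist}(u,D)$, or $w=1$ if $D$ is empty. The function $w$ is convex and integrable. It is positive $\eta_0$-a.e., since $D$ is a convex subset of the boundary. Take $r>0$ such that $S_2=S_1\cap\{w\ge r\}$ has positive measure.

Let $\zeta$ be subordinate to $\eta$. For $\zeta$-a.e. $u\in S_2$ the measure $\pi^u$ is concentrated on $\overline E$ and has barycenter $u$, so it is concentrated on $G(u)$. It also vanishes on the $\eta$-null set $\{v\in\overline E\setminus E:\dim G(v)<k\}$. Thus for $\pi^u$-a.e. $v$ either $v\in D$, and then $w(v)=0$, or $v\notin E$ and $G(v)=G(u)$. By Jensen's inequality $r\le\int w\,d\pi^u$. Integrating in $u$, we obtain
$$
r\,\zeta(S_2\cap\tau_0^{-1}(B))\le m(B),\quad\mbox{where } m(B):=\int_{\tau_0^{-1}(B)}w\,d\eta_0 .
$$
The nonzero atomless measure $m_0=\eta|_{S_2}\circ\tau_0^{-1}$ satisfies $rm_0\le m$. Hence there is a Borel set $B_0$ with $m_0(B_0)>0$ on which $m$ is majorized by a multiple of $m_0$. We take $S=S_2\cap\tau_0^{-1}(B_0)$ and define $\tau$ as the composition of $\tau_0$ with a Borel function to $[0,1)$ that takes the normalized measure $m_0|_{B_0}$ to Lebesgue measure.
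\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Clearly, (i) implies (ii). Suppose that (iii) fails. Take $S,\tau,c$ from Proposition \ref{thin}, put $s=\eta(S)$ and fix an integer $n>c/s$. Choose a Borel set $X_0\subset X$ with $\mu(X_0)=s$ and an injective Borel function $\beta\colon X_0\to[0,1)$ with $\mu(\beta^{-1}(B))=s|B|$. Let
$$
\Gamma=\{(x,u)\in X_0\times S:\ n\tau(u)-\beta(x)\in\mathbb Z\}.
$$
The function $\beta$ and the fractional part of $n\tau$ have the same distribution, so there is a plan $P\in\Pi(\mu,\eta)$ with $P(\Gamma)=s$.

Let $T$ be admissible. For $j=0,\dots,n-1$ let $A_j$ be the set of all $x\in X_0$ with $Tx\in S$ and $n\tau(Tx)=\beta(x)+j$. By the injectivity of $\beta$, the Souslin set $B_j=(\beta(A_j)+j)/n$ has measure $\mu(A_j)/(sn)$. Therefore,
$$
\mu(A_j)\le\mu\circ T^{-1}(\tau^{-1}(B_j))\le\frac{c}{sn}\,\mu(A_j),
$$
whence $\mu(A_j)=0$. Thus $(x,Tx)\notin\Gamma$ a.e. Take a compact subset of $\Gamma\cup((X\setminus X_0)\times\mathbb R^d)$ of $P$-measure greater than $1-s$ and let $h$ be the indicator function of its complement. Then $K_h<s\le M_h$, so (ii) fails.

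It remains to deduce (i) from (iii). We may assume that $0\le h\le1$. Let $P\in\Pi(\mu,\zeta)$ be admissible and let $\delta\in(0,1)$. The barycenter of a measure concentrated on a convex Borel set in $\mathbb R^d$ belongs to this set. Hence (\ref{dil}) gives $\zeta(\cc(\eta))=1$. Take a set $S$ with $\zeta(S)\ge1-\delta$ that is a finite union of compact subsets of relative interiors of faces of $\cc(\eta)$.

The family $\mathcal F=\{\varphi\in\mathcal C:\int\varphi\,d\eta\le1\}$ is pointwise bounded on $\cc(\eta)$ by Jensen's inequality. A pointwise bounded family of convex functions on a relatively open convex set is uniformly bounded and equicontinuous on its compact subsets \cite[Theorem 10.6]{Rock}. So there is a finite $\delta$-net $\varphi_1,\dots,\varphi_k\in\mathcal F$ for $\mathcal F$ in the norm of $C(S)$.

Add to $S$ an isolated point $*$ and set $\varphi_j(*)=0$, $h(x,*)=1$. Let $P'$ be the measure on $X\times(S\cup\{*\})$ that has projection $\mu$ on $X$ and equals $(1-\delta)P$ on $X\times S$. We apply the Dvoretzky--Wald--Wolfowitz theorem in the form given in \cite{FP}: since $\mu$ is atomless, the integrals of finitely many bounded Borel functions against $P'$ are reproduced by the plan generated by some Borel mapping $T\colon X\to S\cup\{*\}$. We use it for $h,\varphi_1,\dots,\varphi_k,I_S$ and put $A=T^{-1}(S)$. Then $\mu(A)<1$, and for all $\varphi\in\mathcal F$
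$$
\int_A\varphi(Tx)\,\mu(dx)\le\delta+(1-\delta)\max_j\int\varphi_j\,d\zeta\le1 .
$$
By homogeneity (\ref{sub}) holds. The admissible extension of $T|_A$ has cost at most $\int h\,dP'\le\int h\,dP+2\delta$. Thus $M_h\le K_h$.
\end{proof}

Condition (iii) holds for all measures on the line, for absolutely continuous measures and for purely atomic measures. It fails for the uniform distribution on a circle.

\begin{example}\label{ex1}
\rm
Let $\mu$ and $\eta$ be the uniform distributions on $[0,1]$ and $[-1,1]$. Put $h(x,u)=0$ if $|u|=x$ and $h(x,u)=1$ otherwise. Then $K_h=0$, so $M_h=0$ by Theorem \ref{th1}. In contrast, every mapping with $\mu\circ T^{-1}=\eta$ has cost $1$, because the sets $A_\pm=\{x:Tx=\pm x\}$ satisfy $|A_\pm|\le\eta(\pm A_\pm)=|A_\pm|/2$. By \cite[Example 4.6]{Pop} no admissible mapping has zero cost. Replacing the value $1$ by $+\infty$, we see that the theorem does not extend to cost functions with infinite values.
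\end{example}

\section{Absence of a gap for measures of finite entropy}

A Borel probability measure $\lambda$ on $U$ is log-concave if
$$
\lambda(tA+(1-t)B)\ge\lambda(A)^t\lambda(B)^{1-t}
$$
for all compact sets $A,B$ and $t\in(0,1)$. All Gaussian measures are log-concave.

\begin{theorem}\label{th2}
Let $\lambda$ be a log-concave measure on a separable Banach space $U$ and let $\eta=\rho\cdot\lambda$ be a probability measure with
$$
\int_U\rho\log^+\rho\,d\lambda<\infty .
$$
Then $M_h=K_h$ for every bounded Borel function $h$ on $X\times U$.
\end{theorem}

We recall some standard facts (see \cite{Bor}, \cite{BM}). Log-concavity is preserved by continuous affine mappings, by normalized restrictions $\lambda(\cdot\,|\,C)$ to convex Borel sets and by weak limits. A log-concave measure on $\mathbb R^n$ has convex support and a log-concave density on the affine hull of the support. The function $e^{\varepsilon\|u\|}$ is $\lambda$-integrable for some $\varepsilon>0$, so the measure $\eta$ in the theorem has a finite first moment by Young's inequality. Finally, a nonnegative random variable $\xi$ with a log-concave distribution and mean $m>0$ satisfies
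\begin{equation}\label{ifr}
\mathbb P(\xi\le t)\le t/m\quad(t>0),\qquad \E e^{\xi/(2m)}\le2 .
\end{equation}
Indeed, $\mathbb P(\xi>t)\ge e^{-t/m}$ for $0<t<m$ and $\E\xi^k\le k!\,m^k$, see \cite[Chapter 2]{BaP}.

The compactness argument of Section~2 is no longer available. It is replaced by three propositions. The first one reduces $\mathcal C$ to a uniformly integrable family. Apart from the finiteness of the first moment, this is the only place where the entropy is used.

\begin{proposition}\label{trunc}
Under the assumptions of Theorem \ref{th2} there is a uniformly $\eta$-integrable family $\mathcal U\subset\mathcal C$ with the following property: for every $\varphi\in\mathcal C$ there is $\psi\in\mathcal U$ such that $\psi\ge\min(\varphi,1)$ everywhere and $\int\psi\,d\eta\le\int\varphi\,d\eta$. Moreover, $1\in\mathcal U$ and $\int\psi\,d\eta\le1$ for all $\psi\in\mathcal U$.
\end{proposition}

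\begin{proof}
Let $\varphi=\max(a_0,\dots,a_k)$, where $a_0=0$. Consider the functions
$$
\psi_t=\max_j b_j,\qquad b_j=1+t_j(a_j-1),\qquad t\in[0,1]^{k+1}.
$$
They majorize $\min(\varphi,1)$, belong to $\mathcal C$ and include $\varphi$. Let $\psi$ be one of them with the least $\eta$-integral. Let $\mathcal U$ consist of all functions obtained in this way and the constant $1$.

Two continuous affine functions either coincide $\lambda$-a.e. or differ $\lambda$-a.e. Divide the functions $b_j$ defining $\psi$ into classes of a.e. equal ones and pick a representative in each class. Let $C_j$ be the convex set where the representative $b_j$ is strictly greater than all other representatives. These sets form a partition of $U$ up to a $\lambda$-null set. Multiply $t_i$ by $1-\varepsilon$ for all $i$ in the class of $b_j$. The right derivative of the integral at $\varepsilon=0$ equals $\int_{C_j}(1-b_j)\,d\eta$. By minimality,
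\begin{equation}\label{cell}
\int_{C_j}\psi\,d\eta\le\eta(C_j).
\end{equation}
In particular, $\int\psi\,d\eta\le1$.

If $\lambda(C_j)>0$, then $\psi$ has a log-concave distribution under $\lambda(\cdot\,|\,C_j)$. Denote its mean by $m_j$. Fix $L>0$ and let $B$ be the union of the sets $C_j$ with $m_j>L$. By (\ref{ifr}),
$$
\lambda(B\cap\{\psi\le2\})\le2/L,\qquad \int_{U\setminus B}e^{\psi/(2L)}\,d\lambda\le2 .
$$
It follows from (\ref{cell}) and Chebyshev's inequality that
$$
\int_B\psi\,d\eta\le\eta(B)\le2\eta(B\cap\{\psi\le2\}).
$$
Since $\eta\ll\lambda$, the right-hand side tends to zero as $L\to\infty$ uniformly in $\psi$. Next, considering separately the cases $\rho\le e^{\psi/(4L)}$ and $\rho>e^{\psi/(4L)}$, we get
$$
\psi\rho\le\psi e^{\psi/(4L)}+4L\rho\log^+\rho .
$$
The set $B_R=\{\psi>R\}\setminus B$ satisfies $\lambda(B_R)\le2e^{-R/(2L)}$, and
$$
\int_{B_R}\psi\,d\eta\le2\sup_{t>R}te^{-t/(4L)}+4L\int_{B_R}\rho\log^+\rho\,d\lambda .
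$$
For fixed $L$ this tends to zero as $R\to\infty$ uniformly in $\psi$. Hence $\mathcal U$ is uniformly integrable.
\end{proof}

The next proposition says that two halves of a log-concave measure can exchange a mass of order $\alpha$ so that nonnegative convex functions change in the mean by a relative amount of order $\alpha^2$.

\begin{proposition}\label{swap}
Let $\lambda$ be a log-concave measure on $U$ and let $\alpha=3/(4n)$, $n\in\mathbb N$. Let $B_+$ and $B_-$ be disjoint Borel sets of equal measure whose union $B$ satisfies $\lambda(B)\ge1-\alpha/100$. Then there is a nonnegative measure $\Lambda$ on $B_+\times B_-$ of mass at least $\alpha/8$, with both projections majorized by $\lambda$, such that
$$
\int|\psi(u)-\psi(v)|\,\Lambda(du\,dv)\le2^{13}\alpha^2\int_B\psi\,d\lambda\quad\forall\psi\in\mathcal C .
$$
\end{proposition}

\begin{proof}
Put $b=I_{B_+}-I_{B_-}$. We first decompose $\lambda$ into one-dimensional measures by the bisection argument from \cite{LS}, \cite{BM}. Take functionals $l_1,l_2,\ldots\in U^*$ separating points and enumerate all triples $(i,j,w)$ with $w\in\mathbb Q^2$. Starting from $\{U\}$, we construct refining finite partitions of $U$ into convex Borel sets $C$ with $\int_Cb\,d\lambda=0$.

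At the step $(i,j,w)$ a cell $C$ is left unchanged if the image of $\lambda|_C$ under $(l_i,l_j)$ is concentrated on a line. Otherwise this image is absolutely continuous. Rotate a half-plane whose boundary passes through $w$. The integral of $bI_C$ over its preimage is continuous in the angle and changes sign after a half-turn. We split $C$ by a half-plane for which this integral vanishes.

Let $C_k(u)$ be the cell of the $k$th partition containing $u$. Let $\lambda_u$ be the conditional measures of $\lambda$ with respect to the $\sigma$-algebra generated by all the partitions. By martingale convergence, for a.e. $u$ the measures $\lambda(\cdot\,|\,C_k(u))$ converge weakly to $\lambda_u$ and $\int b\,d\lambda_u=0$. In particular, $\lambda_u$ is log-concave. If it were not concentrated on a line, then for some $i,j$ the support of its image under $(l_i,l_j)$ would have an interior point $w\in\mathbb Q^2$. But after the step $(i,j,w)$ the images of all measures $\lambda(\cdot\,|\,C_k(u))$ are concentrated on a fixed line or on a fixed closed half-plane with $w$ on its boundary. Thus almost every $\lambda_u$ is concentrated on a line.

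The set of $u$ with $\lambda_u(B)\ge1-\alpha/50$ has measure at least $1/2$. Fix such a point $u$. Since $\int b\,d\lambda_u=0$, the measure $\lambda_u$ is not a Dirac measure. Identify its line with $\mathbb R$ by means of the first functional $l_i$ that is not constant on it. Let $f$ be the density of $\lambda_u$ and let $q\colon(0,1)\to\mathbb R$ be its quantile function. The function $1/q'=f\circ q$ is concave, because its derivative $(\log f)'\circ q$ is nonincreasing. Hence any two values of $q'$ on $[1/32,31/32]$ differ by a factor of at most $32$.

The mean of $b\circ q$ over $[1/8,7/8]$ lies in $[-1/3,1/3]$. This interval consists of $n$ intervals of length $\alpha$. By continuity it contains an interval $J$ of length $\alpha$ with the same mean, and we take the leftmost one. The sets $J_\pm=J\cap q^{-1}(B_\pm)$ satisfy
$$
|J_\pm|\ge\tfrac12(\alpha-\alpha/50-\alpha/3)\ge\alpha/4 .
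$$
Let $\Lambda_u$ be the image under $q\times q$ of the uniform measure of mass $\alpha/4$ on $J_+\times J_-$. Its projections are majorized by $\lambda_u$.

Let $\psi\in\mathcal C$, let $t_1<t_2$ belong to $J$ and let $t\in[29/32,31/32]$. Since $\psi$ is convex and nonnegative,
$$
\psi(q(t_2))-\psi(q(t_1))\le\frac{q(t_2)-q(t_1)}{q(t)-q(t_2)}\,\psi(q(t))\le2^{10}\alpha\,\psi(q(t)).
$$
We average over the set of those $t$ for which $q(t)\in B$. Its measure is at least $1/16-\alpha/50\ge1/32$. The opposite difference is estimated in the same way with $t\in[1/32,3/32]$. This gives
$$
|\psi(q(t_2))-\psi(q(t_1))|\le2^{15}\alpha\int_B\psi\,d\lambda_u .
$$
All choices made above are measurable in $u$. The integral of $\Lambda_u$ against $\lambda(du)$ over the selected set of points $u$ is the required measure.
\end{proof}

Denote by $s^m$ the random function on $[0,1)$ whose values on the dyadic intervals of length $2^{-m}$ are independent symmetric signs.

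\begin{proposition}\label{signs}
Let $\eta$ and $\mathcal U$ be as in Proposition \ref{trunc}. Let $\xi$, $W$, $f$ be random elements on a common probability space such that $\xi$ is uniformly distributed on $[0,1)$, $W$ has distribution $\eta$ and $f$ is a bounded real random variable. Then
$$
\sup_{\psi\in\mathcal U}\bigl|\E[s^m(\xi)f\psi(W)]\bigr|\to0\quad\mbox{as } m\to\infty
$$
in probability with respect to the signs, which are kept fixed under $\E$.
\end{proposition}

\begin{proof}
For measures $\kappa,\kappa'$ on $[0,1)$ put $\langle\kappa,\kappa'\rangle=\sum_x\kappa(\{x\})\kappa'(\{x\})$ and $\|\kappa\|_2^2=\langle\kappa,\kappa\rangle$. This bilinear form is the value of $\kappa\otimes\kappa'$ on the diagonal, so it commutes with mixtures of measures. Let $W'$ be any random vector with distribution $\eta$ on an extension of our probability space. Denote by $\kappa_u$ the conditional distribution of $\xi$ given $W'=u$ and put
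$$
a(W')=\int_U\|\kappa_u\|_2^2\,\eta(du)\in[0,1].
$$

{\it Step 1.} Let $a=a(W')>0$ and let $\alpha$ be as in Proposition \ref{swap}. We construct, on a further extension, a vector $W''$ with distribution $\eta$ such that for all $\psi\in\mathcal U$
\begin{equation}\label{step}
a(W'')\le a-2^{-11}\alpha a^3,\qquad \E|\psi(W'')-\psi(W')|\le2^{13}\alpha^2 .
\end{equation}

The number $\|\kappa_u\|_2^2$ does not exceed the mass of the largest atom of $\kappa_u$. Hence the set of $u$ for which $\kappa_u$ has an atom of mass at least $a/2$ has $\eta$-measure at least $a/2$. Up to an $\eta$-null set, it splits into countably many disjoint Borel sets $E_i$ with the following property. There are a number $r_i>0$, a dyadic interval $\Delta_i$ and a Borel function $x\colon E_i\to\Delta_i$ such that for $u\in E_i$
$$
r_i\le\rho(u)<2r_i,\qquad \kappa_u(\{x(u)\})\ge a/2,\qquad \kappa_u(\Delta_i\setminus\{x(u)\})\le a/4 .
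$$
Comparing the masses at the point $x(u)$, we see that
\begin{equation}\label{far}
\|\kappa_u-\kappa_v\|_2\ge a/4\quad\mbox{if } u,v\in E_i,\ x(u)\ne x(v).
\end{equation}
The measure $\int\kappa_u\,\eta(du)$ is Lebesgue measure. Therefore, the level sets of $x$ in $E_i$ are $\eta$-null, and hence $\lambda$-null.

Take refining finite partitions of $U$ into convex sets that generate the Borel $\sigma$-algebra. Call a cell $C$ good if
$$
\lambda(C\cap E_i)\ge(1-\alpha/100)\lambda(C)>0
$$
for some $i$, which is then unique. By martingale convergence we can fix a partition for which the sets $C\cap E_i$, taken over all good cells, have total $\eta$-measure at least $a/4$. Split each of them by a median of $x$ into two parts $B_+$ and $B_-$ of equal $\lambda$-measure. Apply Proposition \ref{swap} to $\lambda(\cdot\,|\,C)$, multiply the resulting measure by $r_i\lambda(C)$ and sum over the good cells. We obtain a measure $\Lambda$ on $U\times U$ such that the sum of its two projections is majorized by $\eta$, the inequality in (\ref{far}) holds $\Lambda$-a.e., and
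$$
\Lambda(U\times U)\ge\frac{\alpha a}{64},\qquad
\int|\psi(u)-\psi(v)|\,d\Lambda\le2^{13}\alpha^2\int\psi\,d\eta .
$$

Let $\Lambda^*$ be the image of $\Lambda$ under $(u,v)\mapsto(v,u)$. Adding to $(\Lambda+\Lambda^*)/2$ a measure on the diagonal, we get a symmetric plan $R\in\Pi(\eta,\eta)$ whose conditional measures satisfy $R^u(\{u\})\ge1/2$. Given all previously defined variables, let $W''$ have distribution $R^{W'}$. The second inequality in (\ref{step}) is clear. By symmetry, the conditional distribution of $\xi$ given $W''=u$ is $\int\kappa_v\,R^u(dv)$. Hence
\begin{multline*}
a(W')-a(W'')=\frac12\iiint\|\kappa_v-\kappa_w\|_2^2\,R^u(dv)R^u(dw)\,\eta(du)\\
\ge\frac12\int\|\kappa_u-\kappa_v\|_2^2\,R(du\,dv)\ge\frac12\cdot\frac{a^2}{16}\cdot\frac{\alpha a}{64},
\end{multline*}
which proves (\ref{step}).

{\it Step 2.} Fix $\delta\in(0,1)$ and take $\alpha\le2^{-24}\delta^4$. Starting from $W$, repeat Step 1 as long as $a\ge\delta$. The number of repetitions is at most $2^{11}/(\alpha\delta^3)$. So we arrive at a vector $W'$ with distribution $\eta$ such that
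$$
a(W')<\delta,\qquad \E|\psi(W)-\psi(W')|\le\delta\quad\forall\psi\in\mathcal U .
$$
We may assume that $|f|\le1$. Put $f_m=\E[s^m(\xi)f\,|\,W']$. For all $L>0$ and $\psi\in\mathcal U$
$$
\bigl|\E[s^m(\xi)f\psi(W)]\bigr|\le\delta+L(\E f_m^2)^{1/2}+\int_{\{\psi>L\}}\psi\,d\eta .
$$
The average of $\E f_m^2$ over the signs does not exceed $\int\sum_\Delta\kappa_u(\Delta)^2\,\eta(du)$, where $\Delta$ runs over the dyadic intervals of length $2^{-m}$. As $m\to\infty$, this integral tends to $a(W')<\delta$. Thus the upper limit of the average of the supremum in question is at most
$$
\delta+L\sqrt\delta+\sup_{\psi\in\mathcal U}\int_{\{\psi>L\}}\psi\,d\eta .
$$
We let $\delta\to0$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We may assume that $0\le h\le1$ and that $\mu$ is Lebesgue measure on $X=[0,1]$. Let $P\in\Pi(\mu,\zeta)$ be admissible and let $\pi^u$ satisfy (\ref{dil}). Fix $r\in\mathbb N$ and put $\delta=2^{-r}$, $\varepsilon=\delta^2$. We shall find an admissible mapping of cost at most $\int h\,dP+8\delta$.

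{\it Step 1. A representation of the plan.} Let $\Omega=[0,1]\times\{-1,1\}^{\mathbb N}$. Let $Q_0$ be the measure on $\Omega$ under which $x$ has distribution $\mu$ and $t_1,t_2,\dots$ are independent symmetric signs, independent of $x$. Take a Borel mapping $z\colon\Omega\to U$, not depending on $t_1,\dots,t_r$, such that $(x,z(x,t))$ has distribution $P$. For $\psi\in\mathcal U$ put
$$
\overline\psi(x,t)=\int_U\psi\,d\pi^{z(x,t)}.
$$
Then $\overline\psi\ge\psi(z)$ a.e. The set $D=\Omega\setminus\{t_1=\dots=t_r=1\}$ is open and closed, and
$$
Q_0(D)=1-\delta,\qquad \int_D\overline\psi\,dQ_0=(1-\delta)\int\psi\,d\eta .
$$
By Lusin's theorem there is a compact set $S\subset D$ with $Q_0(D\setminus S)\le\varepsilon$ on which $z$ and $h(x,z)$ are continuous.

{\it Step 2. Replacing the signs by functions of $x$.} We successively choose Borel functions $s_k\colon[0,1]\to\{-1,1\}$ and put
$$
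Q_k=\prod_{j\le k}(1+s_j(x)t_j)\cdot Q_0 .
$$
We require that
\begin{equation}\label{incr}
\Bigl|\int G\,dQ_k-\int G\,dQ_{k-1}\Bigr|\le\varepsilon2^{-k}
\end{equation}
for all functions $G=I_D\overline\psi$, $\psi\in\mathcal U$, which include $I_D$, and also for $G=I_{D\setminus S}$ and $G=I_Sh(x,z)$. This is possible by Proposition \ref{signs}. Indeed, let $(x,t)$ have distribution $Q_0$ and let $W$ have the conditional distribution $\pi^{z(x,t)}$. Then $W$ has distribution $\eta$. The differences in (\ref{incr}) have the form $\E[s_k(x)f\psi(W)]$ with $\psi\in\mathcal U$, where $f$ is the product of $t_k\prod_{j<k}(1+s_j(x)t_j)$ and one of the three functions $I_D$, $I_{D\setminus S}$, $I_Sh(x,z)$.

Under $Q_k$ the coordinate $x$ has distribution $\mu$ and $t_j=s_j(x)$ for $j\le k$. Hence $Q_k$ converges weakly to the image $Q_\infty$ of $\mu$ under $x\mapsto(x,s(x))$, where $s=(s_1,s_2,\dots)$. A subsequence of the measures $Q_k|_S$ converges weakly to a measure $Q'\le Q_\infty$ on $S$. Then $Q'$ is the image of $\theta_0\cdot\mu$ under the same mapping for some Borel function $0\le\theta_0\le1$. Put
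$$
Tx=z(x,s(x)),\qquad A_0=\{x:(x,s(x))\in D\}.
$$
We may assume that $\theta_0(x)=0$ whenever $(x,s(x))\notin S$. Thus $\theta_0$ vanishes outside $A_0$ and $T$ is bounded on $\{\theta_0>0\}$. Summing (\ref{incr}) and passing to the limit, we obtain
\begin{equation}\label{lim}
\begin{gathered}
|\mu(A_0)-(1-\delta)|\le\varepsilon,\qquad \int_{A_0}(1-\theta_0)\,d\mu\le2\varepsilon,\\
\int\theta_0(x)h(x,Tx)\,\mu(dx)\le\int h\,dP+\varepsilon .
\end{gathered}
\end{equation}
For $\psi\in\mathcal U$ the function $\psi(z)$ is continuous on $S$, and $\int_S\psi(z)\,dQ_k\le\int_D\overline\psi\,dQ_k$. Hence also $\int\theta_0\psi(T)\,d\mu\le(1-\delta)\int\psi\,d\eta+\varepsilon$. By Proposition \ref{trunc},
\begin{equation}\label{min}
\int\theta_0\min(\varphi(T),1)\,d\mu\le(1-\delta)\int\varphi\,d\eta+\varepsilon\quad\forall\varphi\in\mathcal C .
\end{equation}

{\it Step 3. Restoring the convex dominance.} The convex set $\Theta=\{\theta\in L^\infty(\mu):0\le\theta\le\theta_0\}$ is weak-$*$ compact. The function
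$$
\mathcal L(\theta,\varphi)=\int\theta(1-\varphi(T))\,d\mu+(1-\delta)\int\varphi\,d\eta
$$
on $\Theta\times\mathcal C$ is affine in each argument and continuous in $\theta$. Since $(1-\varphi)^+=1-\min(\varphi,1)$, inequality (\ref{min}) says that $\max_\theta\mathcal L(\theta,\varphi)\ge\int\theta_0\,d\mu-\varepsilon$ for every $\varphi$. By the minimax theorem there is a single function $\theta\in\Theta$ such that
$$
\mathcal L(\theta,\varphi)\ge\int\theta_0\,d\mu-\varepsilon\quad\forall\varphi\in\mathcal C .
$$
Taking $\varphi=0$, we get $\int(\theta_0-\theta)\,d\mu\le\varepsilon$. Replacing $\varphi$ by $n\varphi$ and letting $n\to\infty$, we get
$$
\int\theta\varphi(T)\,d\mu\le(1-\delta)\int\varphi\,d\eta\quad\forall\varphi\in\mathcal C .
$$
Therefore, (\ref{sub}) holds for the set $A=\{x\in A_0:\theta(x)\ge1-\delta\}$. By (\ref{lim}) we have $\mu(A)<1$ and $\int_{A_0}(1-\theta)\,d\mu\le3\varepsilon$, so $\mu(A_0\setminus A)\le3\delta$. Proposition \ref{ext} gives an admissible extension of $T|_A$. Its cost does not exceed
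$$
\int_Ah(x,Tx)\,\mu(dx)+\mu(X\setminus A)\le\int h\,dP+3\varepsilon+(4\delta+\varepsilon)\le\int h\,dP+8\delta .
$$
Since $r$ and $P$ were arbitrary, $M_h\le K_h$.
\end{proof}

\section{A gap for measures equivalent to a Gaussian measure}

In $\mathbb R^d$, by Theorem \ref{th1}, absolute continuity and a finite first moment already exclude a gap. In infinite dimensions the integrability required in Theorem \ref{th2} cannot be weakened.

\begin{theorem}\label{th3}
Let $\mu$ be Lebesgue measure on $X=[0,1]$ and let $\gamma$ be a centered Gaussian measure on a separable Banach space $U$ that is not concentrated on a finite-dimensional subspace. Let $\varepsilon\in(0,1)$ and let $\Phi\colon[0,\infty)\to[0,\infty)$ be a convex function with $\Phi(t)=o(t\log t)$ as $t\to\infty$. Then there exist a probability measure $\eta=\rho\cdot\gamma$ with finite moments of all orders and a closed set $\Gamma\subset X\times U$ such that
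$$
\rho\ge1-\varepsilon,\qquad \int_U\Phi(\rho)\,d\gamma<\infty,
$$
and for $h=1-I_\Gamma$ one has $K_h=0$ and $M_h=1$.
\end{theorem}

We use the well-known estimates for the maximum $V$ of $m\ge2$ independent standard normal variables (see \cite{Ch}):
\begin{equation}\label{max}
0\le\E V\le\sqrt{2\log m},\qquad \operatorname{Var}V\le\frac{c}{\log m},
\end{equation}
where $c$ is an absolute constant.

\begin{proof}
{\it Step 1. The measure $\eta$.} Equip $X\times\{1,2\}$ with the product $\mu_2$ of $\mu$ and the uniform distribution. Take a sequence of continuous probability densities $f_n$ with respect to $\mu_2$ that is $L^1$-dense in the set of all probability densities.

Take functionals $l_k\in U^*$, $k\in\mathbb N$, orthonormal in $L^2(\gamma)$, and put $e_k=\int u\,l_k(u)\,\gamma(du)$. Then $l_j(e_k)=\delta_{jk}$ and $\sup_k\|e_k\|<\infty$. By the Cameron--Martin formula, the shift of $\gamma$ by $e_k$ has density $\exp(l_k-1/2)$.

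Split $\mathbb N$ into consecutive blocks $N_n$ of sizes $m_n\ge2$, to be chosen below. Let
$$
V_n=\max_{k\in N_n}l_k,\qquad v_n=\int V_n\,d\gamma,\qquad p_n=2\int|V_n-v_n|\,d\gamma>0 .
$$
Let $J_n(u)\in N_n$ be the index at which the maximum is attained. It is unique $\gamma$-a.e. Put
$$
S_0u=u,\qquad S_nu=u+e_{J_n(u)},\qquad \gamma_n=\gamma\circ S_n^{-1}.
$$
Thus $S_n$ increases the largest coordinate in the $n$th block by $1$. The shift by $e_k$ maps the set $\{J_n=k\}$ into itself. Hence $\gamma_n$ has a density $\rho_n\le e^{V_n}$, and by (\ref{max})
$$
\int\rho_n\log^+\rho_n\,d\gamma\le\int V_n^+\,d\gamma_n=\int(V_n+1)^+\,d\gamma\le c_1\sqrt{\log m_n},
\qquad p_n\le\frac{c_1}{\sqrt{\log m_n}},
$$
where $c_1$ is an absolute constant. For every $\delta>0$ there is $c_\delta$ with $\Phi(t)\le\delta t\log^+t+c_\delta$. Therefore,
$$
p_n\int\Phi(\rho_n)\,d\gamma\le\delta c_1^2+\frac{c_1c_\delta}{\sqrt{\log m_n}} .
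$$
So we can choose $m_n$ so large that
$$
p_n\int\Phi(\rho_n)\,d\gamma\le2^{-n},\qquad p_n\max f_n\le\varepsilon2^{-n}.
$$
Since $\max f_n\ge1$, we have $p_0:=1-\sum_{n\ge1}p_n\ge1-\varepsilon$. Put
$$
\eta=\sum_{n\ge0}p_n\gamma_n,\qquad \rho=p_0+\sum_{n\ge1}p_n\rho_n .
$$
By convexity $\int\Phi(\rho)\,d\gamma\le\Phi(1)+1$. All moments of $\eta$ are finite, because $\|S_nu-u\|$ is bounded uniformly in $n$ and $u$.

Define the closed set $\Gamma=\Gamma_1\cup\Gamma_2$ by
$$
\Gamma_i=\{(x,u):\ V_n(u)\ge v_n+p_nf_n(x,i)\ \mbox{ for all }n\ge1\}.
$$

{\it Step 2. The equality $K_h=0$.} Let $(x,i)$ and $G$ be independent random elements with distributions $\mu_2$ and $\gamma$. Given $(x,i,G)$, let a random index $\tau$ equal $n\ge1$ with probability $p_nf_n(x,i)$ and equal $0$ with the remaining probability. Then $\tau$ is independent of $G$ and $\mathbb P(\tau=n)=p_n$, so $W=S_\tau G$ has distribution $\eta$. Put
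$$
Z=\E[\,W\,|\,x,i,J_1(G),J_2(G),\dots].
$$
By Jensen's inequality the distribution of $(x,Z)$ is an admissible plan. On the event $\{J_n(G)=k\}$ we have $l_k(W)=V_n(G)+I_{\{\tau=n\}}$. By symmetry $V_n(G)$ is independent of $J_n(G)$, and this pair is independent of $(x,i)$ and of the other blocks. Hence on this event
$$
V_n(Z)\ge l_k(Z)=v_n+p_nf_n(x,i)\quad\mbox{a.s.}
$$
Thus $(x,Z)\in\Gamma$ almost surely and $K_h=0$.

{\it Step 3. The equality $M_h=1$.} Let $T$ be admissible, let $i\in\{1,2\}$ and put $A=\{x:(x,Tx)\in\Gamma_i\}$. The function $\varphi_n=(V_n-v_n)^+$ is continuous and convex. Since $V_n(S_ju)=V_n(u)+\delta_{jn}$, we have
$$
p_n\int_Af_n(x,i)\,dx\le\int_X\varphi_n(Tx)\,dx\le\int\varphi_n\,d\eta\le\int\varphi_n\,d\gamma+p_n\le\frac32\,p_n .
$$
By the choice of the sequence $f_n$, it follows that $\int_Af(x,i)\,dx\le3/2$ for every probability density $f$ with respect to $\mu_2$. If $|A|>0$, then for $f=2|A|^{-1}I_{A\times\{i\}}$ this integral equals $2$, which is impossible. Hence $(x,Tx)\notin\Gamma$ a.e., and every admissible mapping has cost $1$.
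\end{proof}

Purely atomic measures, which never produce a gap in $\mathbb R^d$, can also produce the largest possible gap in infinite dimensions.

\begin{example}
\rm
In any infinite-dimensional separable Banach space $U$ take vectors $e_n\to0$ and functionals $l_n\in U^*$ with $l_n(e_k)=\delta_{nk}$. Let $\mu$ and $f_n$ be as above, choose $p_n>0$ with $\sum_{n\ge1}p_n\max f_n\le1$ and put
$$
\eta=\Bigl(1-\sum_{n\ge1}p_n\Bigr)\delta_0+\sum_{n\ge1}p_n\delta_{e_n},\qquad
T_i(x)=\sum_{n\ge1}p_nf_n(x,i)e_n .
$$
The measure $\eta$ has compact support and the mappings $T_1,T_2$ are continuous. Let $h$ be the indicator function of the complement of the union of their graphs. The point $T_i(x)$ is the barycenter of the probability measure with masses $p_nf_n(x,i)$ at $e_n$ and the remaining mass at $0$. The average of these measures against $\mu_2$ is $\eta$, so $K_h=0$. If an admissible mapping coincides with $T_i$ on a set $A$, then the convex functions $l_n^+$ give $\int_Af_n(x,i)\,dx\le1$ for all $n$. As in Step~3, this implies $|A|=0$. Thus $M_h=1$.
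\end{example}

\end{document}
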